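\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=black]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\rbb}{\mathbb{R}}

\title{A Short Proof that Stochastic Gradient Descent\\ with Momentum is Stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lei, Wang and Yuan recently bounded the on-average model stability of stochastic gradient descent with momentum (SGDM). Their theorem covers nonnegative smooth convex losses, the schemes of Polyak and Nesterov, and every momentum parameter in $[0,1)$. We give a short proof of it. We exhibit a seminorm on pairs of iterates and momenta in which an SGDM step is nonexpansive, a fact that is checked by completing one square. The classical argument for stochastic gradient descent then applies. The resulting bound is no larger than the original one, constants included, and holds for a wider range of step sizes. The same one-step inequality also recovers their optimization error and excess population risk bounds.
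\end{abstract}

\noindent\textbf{Keywords:} Algorithmic stability, momentum, nonexpansive maps, stochastic gradient descent.

\section{Introduction}
The momentum methods of \citet{polyak} and \citet{nesterov83} are standard additions to stochastic gradient descent (SGD). One way to study their generalization is algorithmic stability \citep{bousquet}, which asks how far the output moves when one training example is replaced. For SGD on smooth convex losses, \citet{hardt} found a very short answer. A step on an example common to both datasets does not increase the distance between the two runs. Hence only the visits to the replaced example contribute.

With momentum this reasoning breaks down: two runs at the same point separate if their momenta differ. \citet{lwy} nevertheless proved that SGD with momentum (SGDM) is stable for every constant momentum parameter $\beta\in[0,1)$. The proof of their main result \citep[Theorem~4.2]{lwy}, which is the only proof we know of, tracks the Euclidean distance between the iterates. It expands the momentum in past gradients and solves a recursion involving the whole history of the two runs.

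We change the distance so that no history is needed. Our contributions are the following.
\begin{itemize}
\item[1).] We give explicit numbers $a,b$ for which an SGDM step is nonexpansive in the seminorm $(\|\bw-b\bfm\|^2/a+b\|\bfm\|^2)^{1/2}$, where $\bw$ is the iterate and $\bfm$ the momentum. As for SGD, the distance between the runs is then bounded by a sum over the visits to the replaced example.
\item[2).] Taking the second moment of this sum proves the theorem of \citet{lwy} at full strength (Corollary~\ref{cor:lwy}). The only facts about the loss that we use are co-coercivity and the self-bounding property.
\item[3).] We obtain their optimization error and excess population risk bounds from the same seminorm, in a few lines each.
\end{itemize}
Section~\ref{sec:rw} describes earlier work and the ideas we borrow, and Section~\ref{sec:setup} fixes notation. The results are stated in Sections~\ref{sec:main} and~\ref{sec:epr} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} contains closing comments.

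\section{Related Work}\label{sec:rw}
\subsection{Optimization Analysis}
Shifting the iterate by a suitable multiple of the momentum produces a sequence with an SGD-type update. This device was used for the heavy-ball method by \citet{ghadimi}. Our vector $\bw-b\bfm$ is exactly the auxiliary sequence that \citet{lwy} use for their optimization bound, though not for their stability bound. Quadratic Lyapunov functions and dissipation inequalities for momentum methods are developed systematically in \citep{lessard,hu}.

Modified Euclidean norms on position and velocity are also a standard way to prove contraction of kinetic Langevin dynamics \citep{cheng,dalalyan} and its discretizations \citep{leimkuhler} for strongly convex potentials. Our seminorm is a discrete counterpart of the norms in \citep{cheng,dalalyan}, with weights fitted to SGDM.

\subsection{Stability and Generalization Analysis}
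The argument by nonexpansiveness is due to \citet{hardt}. \citet{leiying} introduced on-average model stability and used the self-bounding property to replace Lipschitz constants by training errors. To estimate a second moment we center the sampling indicators. This is the expectation-variance decomposition that \citet{leisunliu} applied to minibatch and local SGD.

For momentum methods, \citet{chen} treated quadratic losses, and \citet{attia} showed that Nesterov's method with momentum tending to one can be exponentially unstable. \citet{ramezani} proved uniform stability for strongly convex losses and small momentum. \citet{li} study the uniform stability of Nesterov's method in the strongly convex case through quadratic Lyapunov functions of the difference of two states, an approach close in spirit to ours. The general convex theorem, and the formulation of SGDM below, are those of \citet{lwy}.

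\section{Problem Setup}\label{sec:setup}
\subsection{Optimization and Generalization}
The dataset $S=(\bz_1,\dots,\bz_n)$ consists of independent draws from a common distribution. For a loss $\ell(\bw;\bz)$ with $\bw\in\rbb^d$, the empirical and population risks are
\[
L_S(\bw)=\frac1n\sum_{j=1}^n\ell(\bw;\bz_j),\qquad L(\bw)=\ebb_{\bz}[\ell(\bw;\bz)].
\]
We write $\ebb_A$ for expectation over the randomness of the algorithm, $\ebb$ for expectation over all randomness, and $\|\cdot\|$ for the Euclidean norm. For $\alpha>0$, a function is $\alpha$-smooth if its gradient is $\alpha$-Lipschitz.

\subsection{Algorithmic Stability}
\begin{definition}[On-average model stability \citep{leiying}]
Let $S^{(i)}$ be obtained from $S$ by substituting a fresh independent draw $\bz_i'$ for $\bz_i$. An algorithm $A$ is on-average $\epsilon$-model stable if $\frac1n\sum_{i=1}^n\ebb\|A(S)-A(S^{(i)})\|^2\le\epsilon^2$.
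\end{definition}

The stability proof relies on two textbook inequalities.
\begin{lemma}[\citep{nesterovbook,srebro}]
Let $f:\rbb^d\to\rbb$ be $\alpha$-smooth and let $\bw,\bw'\in\rbb^d$. If $f$ is convex, its gradient is co-coercive:
\begin{equation}\label{eq:coco}
\|\nabla f(\bw)-\nabla f(\bw')\|^2\le\alpha\langle\bw-\bw',\nabla f(\bw)-\nabla f(\bw')\rangle.
\end{equation}
If $f$ is nonnegative, it is self-bounding:
\begin{equation}\label{eq:self}
\|\nabla f(\bw)\|^2\le2\alpha f(\bw).
\end{equation}
\end{lemma}

The next result is needed only for the excess risk bound of Section~\ref{sec:epr}.
\begin{lemma}[\citep{leiying}]\label{lem:gen}
Suppose each $\ell(\cdot;\bz)$ is nonnegative and $\alpha$-smooth, and $A$ is on-average $\epsilon$-model stable. Then, for every $\rho>0$,
\[
\ebb[L(A(S))-L_S(A(S))]\le\frac{\alpha}{\rho}\,\ebb[L_S(A(S))]+\frac{\alpha+\rho}{2}\,\epsilon^2.
\]
\end{lemma}

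\subsection{Stochastic Gradient Descent with Momentum}
Fix $\beta\in[0,1)$, $\gamma\ge0$, $\eta>0$ and $\bw_1\in\rbb^d$, and put $\bfm_0=\mathbf 0$. The indices $i_1,i_2,\dots$ are uniform on $\{1,\dots,n\}$ and independent of each other and of the data. The generalized SGDM of \citep{lwy} is
\begin{equation}\label{eq:sgdm}
\bg_t=\nabla\ell(\bw_t;\bz_{i_t}),\quad
\bfm_t=\beta\bfm_{t-1}+\bg_t,\quad
\bw_{t+1}=\bw_t-\gamma\bg_t-\eta\bfm_t.
\end{equation}
Polyak's momentum is the case $\gamma=0$, and Nesterov's is the case $\eta=\beta\gamma$. A superscript $(i)$ marks the run on $S^{(i)}$ with the same initial point and the same indices.

\section{Stability and Optimization Analysis of SGDM}\label{sec:main}
Define
\[
a=\gamma+\frac{\eta}{1-\beta},\qquad b=\frac{\beta\eta}{1-\beta},\qquad
N(\bw,\bfm)=\Big(\frac1a\|\bw-b\bfm\|^2+b\|\bfm\|^2\Big)^{1/2}.
\]
Here $\bw-b\bfm$ is the point at which the method would come to rest if all further gradients vanished, and $a$ is the step size with which this point moves. Our bounds involve the two constants
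\[
\kappa=a+b=\gamma+\frac{1+\beta}{1-\beta}\,\eta,\qquad
\lambda=a+\frac{2b}{1-\beta}=\gamma+\frac{1+\beta}{(1-\beta)^2}\,\eta.
\]

\subsection{Stability Bounds}\label{sec:stab}
The first lemma concerns arbitrary vectors. It says that, measured by $N$, a momentum step obeys the same kind of estimates as a plain gradient step.

\begin{lemma}[One step]\label{lem:step}
Let $\bw,\bfm,\bg\in\rbb^d$, and set $\bfm^+=\beta\bfm+\bg$ and $\bw^+=\bw-\gamma\bg-\eta\bfm^+$. Then
\begin{align}
N(\bw^+,\bfm^+)^2&\le N(\bw,\bfm)^2-2\langle\bw,\bg\rangle+\lambda\|\bg\|^2,\label{eq:energy}\\
N(\bw^+,\bfm^+)&\le N(\bw,\bfm)+\sqrt\kappa\,\|\bg\|,\label{eq:kick}\\
\|\bw\|&\le\sqrt\kappa\,N(\bw,\bfm).\label{eq:read}
\end{align}
\end{lemma}

Applying it to the difference of the two runs gives our main result.

\begin{theorem}[Stability of SGDM]\label{thm:stab}
Suppose each $\ell(\cdot;\bz)$ is convex and $\alpha$-smooth, and $\lambda\le2/\alpha$. Let $1\le i\le n$ and $t\ge1$. For all values of the data and the indices,
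\begin{equation}\label{eq:path}
\|\bw_{t+1}-\bw_{t+1}^{(i)}\|\le\kappa\sum_{k\le t:\ i_k=i}\|\nabla\ell(\bw_k;\bz_i)-\nabla\ell(\bw_k^{(i)};\bz_i')\|.
\end{equation}
If the loss is also nonnegative, then
\begin{equation}\label{eq:stab}
\ebb\|\bw_{t+1}-\bw_{t+1}^{(i)}\|^2\le\kappa^2\big(1+\sqrt{t/n}\big)^2\,\frac{4\alpha}{n}\sum_{k=1}^t\ebb[L_S(\bw_k)].
\end{equation}
\end{theorem}

The theorem of Lei, Wang and Yuan follows by comparing constants.

\begin{corollary}[{\citep[Theorem~4.2]{lwy}}]\label{cor:lwy}
Suppose each $\ell(\cdot;\bz)$ is nonnegative, convex and $\alpha$-smooth, and
\begin{equation}\label{eq:lwy-step}
\frac{(1+\beta)(3-\beta)}{(1-\beta)^2}\,\eta+\frac{\beta^2+3}{2(1-\beta)^2}\,\gamma\le\frac1\alpha.
\end{equation}
Then, for $1\le i\le n$ and $t\ge1$,
\[
\ebb\|\bw_{t+1}-\bw_{t+1}^{(i)}\|^2\le\Big(K_1+K_2\frac tn\Big)\frac{8\alpha e}{n}\sum_{k=1}^t\ebb[L_S(\bw_k)],
\]
where
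\[
K_1=\frac{2(1+\beta)^2}{(1-\beta)^3}\eta^2+2\gamma^2+\frac{\beta(\beta^2+3)}{(1-\beta)^3}\gamma\eta,\qquad
K_2=\frac{(\gamma+\eta)((1-\beta)\gamma+\eta)}{(1-\beta)^2}.
\]
\end{corollary}
\begin{proof}
Term by term, the left side of Eq.~\eqref{eq:lwy-step} is at least $\frac32\lambda$, so Theorem~\ref{thm:stab} applies. We have
\[
\kappa^2\le2\gamma^2+2\Big(\frac{1+\beta}{1-\beta}\Big)^2\eta^2\le K_1,\qquad
\kappa^2\le4a^2\le4a\,\frac{\gamma+\eta}{1-\beta}=4K_2.
\]
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:compare}
\kappa^2\big(1+\sqrt{t/n}\big)^2\le\big(\sqrt{K_1}+2\sqrt{K_2t/n}\big)^2\le5\,(K_1+K_2t/n).
\end{equation}
Insert this in Eq.~\eqref{eq:stab} and use $20<8e$.
\end{proof}

\subsubsection{Comparison with Existing Work}
The proof in \citep{lwy} starts from weighted-sum bounds on $\|\bfm_t-\bfm_t^{(i)}\|^2$ and $\langle\bw_t-\bw_t^{(i)},\bfm_t-\bfm_t^{(i)}\rangle$. It then estimates three triangular arrays of coefficients, tunes two parameters in Young's inequality, and solves a recursion for a running maximum. The case $\beta=0$ is treated separately. In our proof the momentum appears only in Lemma~\ref{lem:step}, and the recursion is a telescoping sum.

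The conclusion is also somewhat stronger. For Polyak's momentum, Theorem~\ref{thm:stab} allows step sizes larger by the factor $2(3-\beta)$. It also replaces the factor $(1-\beta)^{-3}$ in $K_1$ by $(1-\beta)^{-2}$, which matters when $t$ is small compared with $n/(1-\beta)$.

If the loss is $G$-Lipschitz, taking $\ebb_A$ in Eq.~\eqref{eq:path} gives the uniform stability bound
\[
\ebb_A\big|\ell(\bw_{t+1};\bz)-\ell(\bw_{t+1}^{(i)};\bz)\big|\le\frac{2G^2\kappa t}{n}
\]
for all datasets and all $\bz$. At $\beta=0$ we have $\kappa=\lambda=\gamma+\eta$, and both this bound and its step size condition reduce to those of \citet{hardt}.

\subsection{Optimization Analysis}
Eq.~\eqref{eq:energy} can also be used to compare a single run with a fixed point. Write $\bar\bw_t=\frac1t\sum_{k=1}^t\bw_k$.

\begin{theorem}[Optimization error of SGDM]\label{thm:opt}
Suppose each $\ell(\cdot;\bz)$ is nonnegative, convex and $\alpha$-smooth, and $\lambda\le2/(3\alpha)$. For all $\bw\in\rbb^d$ and $t\ge1$,
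\[
\ebb_A[L_S(\bar\bw_t)]\le\frac1t\sum_{k=1}^t\ebb_A[L_S(\bw_k)]\le L_S(\bw)+\frac{3\|\bw_1-\bw\|^2}{2at}+3\alpha\lambda L_S(\bw).
\]
\end{theorem}

\begin{remark}\label{rem:D}
In our notation, \citep[Theorem~4.9]{lwy} is this bound on $\ebb_A[L_S(\bar\bw_t)]$ with $\lambda$ replaced, in both hypothesis and conclusion, by
\[
D=\frac{a}{1-\beta}+\frac{\beta\eta^2}{(1-\beta)^3a}=\lambda+\frac{\beta\gamma^2}{(1-\beta)a}.
\]
Since $D\ge\lambda$, it follows from Theorem~\ref{thm:opt}.
\end{remark}

\section{Excess Population Risk of SGDM}\label{sec:epr}
Let $\bw^*$ minimize $L$. Lemma~\ref{lem:gen} turns the two preceding theorems into a risk bound.

\begin{theorem}[Excess population risk of SGDM]\label{thm:epr}
Under the assumptions of Theorem~\ref{thm:opt}, put $\varepsilon_t=\frac{3\|\bw_1-\bw^*\|^2}{2at}+3\alpha\lambda L(\bw^*)$. For all $t\ge1$ and $\rho>0$,
\[
\ebb[L(\bar\bw_t)]-L(\bw^*)\le\varepsilon_t+\Big(\frac\alpha\rho+\frac{2\alpha(\alpha+\rho)\kappa^2t}{n}\big(1+\sqrt{t/n}\big)^2\Big)\big(L(\bw^*)+\varepsilon_t\big).
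\]
\end{theorem}

\begin{remark}
Eq.~\eqref{eq:lwy-step} implies $\lambda\le2/(3\alpha)$. Using $\lambda\le D$ and Eq.~\eqref{eq:compare}, we therefore recover \citep[Theorem~5.1]{lwy}, in which $\alpha$ and $\|\bw_1-\bw^*\|$ are treated as constants. The rates of order $1/\sqrt n$ in that paper are obtained from it by choosing the parameters.
\end{remark}

\section{Technical Proofs}\label{sec:proofs}
\subsection{Proofs of Stability Bounds}
\begin{proof}[Proof of Lemma~\ref{lem:step}]
Put $\by=\bw-b\bfm$. Since $\beta(\eta+b)=b$ and $\gamma+\eta+b=a$,
\[
\bw^+-b\bfm^+=\bw-\gamma\bg-(\eta+b)(\beta\bfm+\bg)=\by-a\bg.
\]
Expanding the squares gives
\begin{align*}
&N(\bw^+,\bfm^+)^2-N(\bw,\bfm)^2\\
&\quad=-2\langle\bw-b\bfm,\bg\rangle+a\|\bg\|^2+b\big(\|\beta\bfm+\bg\|^2-\|\bfm\|^2\big)\\
&\quad=-2\langle\bw,\bg\rangle+(a+b)\|\bg\|^2+b(1+\beta)\big[2\langle\bfm,\bg\rangle-(1-\beta)\|\bfm\|^2\big].
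\end{align*}
The square bracket is at most $\|\bg\|^2/(1-\beta)$, because $\|\bg-(1-\beta)\bfm\|^2\ge0$. As $a+b+b\frac{1+\beta}{1-\beta}=\lambda$, this proves Eq.~\eqref{eq:energy}.

Next, $N(\bw^+,\bfm^+)$ is the Euclidean length of
\[
\big(\by/\sqrt a,\ \beta\sqrt b\,\bfm\big)+\big(-\sqrt a\,\bg,\ \sqrt b\,\bg\big)\in\rbb^{2d}.
\]
The first vector has length at most $N(\bw,\bfm)$ and the second has length $\sqrt\kappa\,\|\bg\|$, which proves Eq.~\eqref{eq:kick}. Finally, $\|\bw\|\le\|\by\|+b\|\bfm\|\le\sqrt{a+b}\,N(\bw,\bfm)$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Let $I_k$ be the indicator of the event $\{i_k=i\}$, and put
\[
\bp_k=\nabla\ell(\bw_k;\bz_i),\qquad\bp_k'=\nabla\ell(\bw_k^{(i)};\bz_i'),\qquad X_k=\|\bp_k-\bp_k'\|.
\]

\emph{The pathwise bound.} The updates of $\bfm$ and $\bw$ in Eq.~\eqref{eq:sgdm} are linear in $(\bw,\bfm,\bg)$, so Lemma~\ref{lem:step} applies to the differences
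\[
(\bw,\bfm,\bg)=\big(\bw_k-\bw_k^{(i)},\ \bfm_{k-1}-\bfm_{k-1}^{(i)},\ \bg_k-\bg_k^{(i)}\big).
\]
Write $N_k$ for the corresponding value of $N(\bw,\bfm)$, so that $N_1=0$. If $i_k\ne i$, both runs use the same loss function. Eq.~\eqref{eq:coco} and $\lambda\le2/\alpha$ then give $\lambda\|\bg\|^2\le2\langle\bw,\bg\rangle$, and hence $N_{k+1}\le N_k$ by Eq.~\eqref{eq:energy}. If $i_k=i$, then $N_{k+1}\le N_k+\sqrt\kappa\,X_k$ by Eq.~\eqref{eq:kick}. Summing over $k$ and using Eq.~\eqref{eq:read}, we obtain Eq.~\eqref{eq:path}:
\[
\|\bw_{t+1}-\bw_{t+1}^{(i)}\|\le\sqrt\kappa\,N_{t+1}\le\kappa\sum_{k=1}^tI_kX_k.
\]

\emph{The second moment of one term.} We may assume that the right side of Eq.~\eqref{eq:stab} is finite. Permuting the examples and relabeling the indices accordingly changes neither their joint law nor $\bw_k$. Thus $\ebb[\ell(\bw_k;\bz_i)]=\ebb[L_S(\bw_k)]$, and Eq.~\eqref{eq:self} gives $\ebb\|\bp_k\|^2\le2\alpha\ebb[L_S(\bw_k)]$.

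Let $\mathcal G$ be generated by all the indices and the examples $\bz_j$ with $j\ne i$. Given $\mathcal G$, the vectors $\bp_k$ and $\bp_k'$ are the values of one function at $\bz_i$ and at $\bz_i'$, so they are independent and identically distributed. Therefore $\ebb\langle\bp_k,\bp_k'\rangle=\ebb\|\ebb[\bp_k\mid\mathcal G]\|^2\ge0$, and
\begin{equation}\label{eq:X}
\ebb[X_k^2]\le2\,\ebb\|\bp_k\|^2\le4\alpha\,\ebb[L_S(\bw_k)].
\end{equation}

\emph{The second moment of the sum.} Put $V=\sum_{k=1}^t\ebb[X_k^2]$ and, as in \citep{leisunliu}, write
\[
\sum_{k=1}^tI_kX_k=\sum_{k=1}^t\Big(I_k-\frac1n\Big)X_k+\frac1n\sum_{k=1}^tX_k.
\]
The variable $I_k$ has mean $1/n$ and variance at most $1/n$. It is independent of $(S,\bz_i',i_1,\dots,i_{k-1})$, which determines $X_1,\dots,X_k$ and $I_1,\dots,I_{k-1}$. The terms of the first sum on the right are therefore orthogonal in $L^2$, and this sum has second moment at most $V/n$. The remaining term has second moment at most $tV/n^2$ by the Cauchy--Schwarz inequality. By the triangle inequality in $L^2$,
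\[
\ebb\Big[\Big(\sum_{k=1}^tI_kX_k\Big)^2\Big]\le\big(1+\sqrt{t/n}\big)^2\,\frac Vn.
\]
Together with Eqs.~\eqref{eq:path} and~\eqref{eq:X}, this proves Eq.~\eqref{eq:stab}.
\end{proof}

\subsection{Proof of the Optimization Error Bound}
\begin{proof}[Proof of Theorem~\ref{thm:opt}]
The first inequality is Jensen's. For the second, apply Eq.~\eqref{eq:energy} to $(\bw_k-\bw,\bfm_{k-1},\bg_k)$ and sum over $k$ to get
\[
\sum_{k=1}^t\big(2\langle\bw_k-\bw,\bg_k\rangle-\lambda\|\bg_k\|^2\big)\le N(\bw_1-\bw,\mathbf 0)^2=\frac{\|\bw_1-\bw\|^2}{a}.
\]
Given the past, $\bg_k$ has mean $\nabla L_S(\bw_k)$, so convexity yields $\ebb_A\langle\bw_k-\bw,\bg_k\rangle\ge\ebb_A[L_S(\bw_k)]-L_S(\bw)$. Also, $\ebb_A\|\bg_k\|^2\le2\alpha\ebb_A[L_S(\bw_k)]$ by Eq.~\eqref{eq:self}. Hence
\[
(1-\alpha\lambda)\Big(\frac1t\sum_{k=1}^t\ebb_A[L_S(\bw_k)]-L_S(\bw)\Big)\le\frac{\|\bw_1-\bw\|^2}{2at}+\alpha\lambda L_S(\bw).
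\]
The right side is nonnegative and $1-\alpha\lambda\ge1/3$, so the claim follows.
\end{proof}

\subsection{Proof of the Excess Population Risk Bound}
\begin{proof}[Proof of Theorem~\ref{thm:epr}]
Put $R=L(\bw^*)+\varepsilon_t$. Theorem~\ref{thm:opt} with $\bw=\bw^*$, averaged over $S$, gives
\[
\ebb[L_S(\bar\bw_t)]\le\frac1t\sum_{k=1}^t\ebb[L_S(\bw_k)]\le R.
\]
The right side of Eq.~\eqref{eq:stab} is nondecreasing in $t$. By convexity of $\|\cdot\|^2$, the algorithm with output $\bar\bw_t$ is thus on-average $\epsilon$-model stable with $\epsilon^2=4\alpha\kappa^2(1+\sqrt{t/n})^2\,tR/n$. Lemma~\ref{lem:gen} gives $\ebb[L(\bar\bw_t)]\le R+\alpha R/\rho+(\alpha+\rho)\epsilon^2/2$, which is the claim.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
On smooth convex losses, SGDM is stable for the same reason as SGD: steps on shared examples are nonexpansive, once distance is measured by $N$. This yields the stability theorem of \citet{lwy} under a weaker step size condition, and the underlying inequality also yields their optimization and excess risk bounds. The seminorm depends on $\beta$, $\gamma$ and $\eta$, so our argument, like those theorems, concerns constant parameters. We have not addressed their separate estimate for time-varying momentum.

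\end{document}
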